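# Distributing and Recombining in Ensemble Adversarial Defense

Claude

*Autonomous unpublished manuscript*

## Abstract

Interactive global adversarial training (iGAT) sends each adversarial example to one base classifier, chosen by how the base classifiers rank on the true label. Each base classifier therefore learns a distorted class posterior, and the distortion must be undone at test time without the label. We determine exactly how well this can be done. If rank $r$ out of $N$ is chosen with probability $w_r$, the smallest worst-case ratio between the excess cross-entropy of the ensemble and that of its base classifiers on their own data is $1/\kappa$, where $\kappa=\sum_r 2w_rw_{N+1-r}/(w_r+w_{N+1-r})$. We construct a combiner that attains this ratio and is simultaneously optimal for the 0-1 loss. For the soft rule of iGAT, the optimal ratio is $\Theta(2^{N/2})$, logit averaging has ratio $(2^N-1)/N$, and the average and max combiners have no finite ratio. The last two are Bayes consistent at global minimizers for two base classifiers, but for no larger number.

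## 1 Introduction

Ensemble defenses train several classifiers to resist adversarial attacks together. Deng and Mu [1] improve such defenses by attacking the whole ensemble and dividing the resulting examples among its members. For an example $(\mathbf x,y)$, their soft distributing rule sorts the $N$ base classifiers by the probability they give to $y$, and sends the example to the $r$-th best with probability

$$w_r=\frac{2^{N-r}}{2^N-1}. \tag{1}$$

At test time, the outputs are merged by an average or a max combiner.

Because the rule reads the label, it changes what each base classifier is asked to learn. When two classes can produce the same input, they may be sent to different base classifiers, each of which then overestimates the class it receives more often. An attacker creates this situation whenever the perturbation regions of two classes overlap. We therefore ask: *if every base classifier learns its own share well, how good can the ensemble be, and which combiner achieves this?*

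We answer the question for every rank-based rule and all numbers of classes and base classifiers (Theorem 4.1). The answer depends on the overlap between the rule and its reversal. The optimal combiner uses the fact that the outputs reveal how the input would have been distributed under each possible label. We then show that the average and max combiners can fail even when every base classifier is perfectly trained. In particular, their error can tend to one at strict local minimizers while the Bayes error tends to zero.

## 2 Related Work

**Theory of Combiners:** Deng and Mu [1] prove a 0-1 loss reduction for two low-curvature networks on ambiguous pairs. Their theorem motivates the distributing rule but does not analyze it. Wood et al. [2] decompose the loss of an ensemble into bias, variance and diversity. Razafindralambo et al. [3] show that a normalized power mean always matches or improves the members' average log-likelihood exactly when its order lies in $[0,1]$. These results evaluate the members and the ensemble on the same distribution. Here each member has its own distribution, and only order $0$ retains a guarantee.

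**Competitive Training:** The hard rule of iGAT is multiple choice learning [4], which has top-$k$ [5] and relaxed [6] variants. Geometrically decaying rank weights appear in neural gas [7]. Lee et al. [8] observe that averaging the resulting specialists works poorly, and respond by changing the loss. The theory in [6, 9] treats such training as quantization, mainly under squared loss. We know of no earlier optimal risk bound for recombining classifiers trained by these rules.

**Merging Biased Classifiers:** The closest consistency result is due to Sanchez Aimar et al. [10]. They show that logit averaging of exactly calibrated experts is Fisher consistent when the experts' prescribed label biases cancel. The same cancellation underlies Theorem 6.1. We allow imperfect experts whose biases depend on the input and on one another, and we optimize over all combiners. Merging specialists by minimizing divergences goes back at least to [11, 12].

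**Information-Theoretic Tools:** We use the reduction of strong data processing constants to binary inputs by Ordentlich and Polyanskiy [13]. The binary calculation is standard [14]. Our iteration is of Blahut–Arimoto type [15, 16], and its convergence proof follows the pattern of [17].

## 3 Notations and Preliminaries

Let $N,C\ge2$. Denote the probability simplex in $\mathbb R^C$ by $\Delta$ and its positive part by $\Delta^\circ$. Base classifiers are arbitrary Borel maps $\mathbf h^1,\dots,\mathbf h^N:\mathcal X\to\Delta^\circ$, and their outputs form the $N\times C$ matrix $\mathbf H=(h^i_y)$. A *combiner* is a Borel map $\mathbf c$ from such matrices to $\Delta$. It predicts a class of largest score. Scores such as $\max_i h^i_y$ are normalized to sum to one. All ties are broken by index.

A *distributing rule* is a probability vector $\mathbf w$ with $w_1\ge\dots\ge w_N\ge0$. The *assignment* induced by $\mathbf H$ is the matrix $\mathbf W$ with $W_{iy}=w_r$ when $h^i_y$ is the $r$-th largest of $h^1_y,\dots,h^N_y$. Each of its columns is a permutation of $\mathbf w$. The example $(\mathbf x,y)$ is sent to classifier $i$ with probability $W_{iy}(\mathbf x)$.

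Let $Q$ be the law of the examples to be distributed, and $\eta(\mathbf x)\in\Delta$ its class posterior. The expected loss on the distributed examples is

$$L_Q(\mathbf H)=-\mathbb E_Q\sum_i W_{iy}(\mathbf x)\log h^i_y(\mathbf x).$$

For a classifier $\mathbf f$ with prediction $\hat y$, write $R_Q(\mathbf f)=-\mathbb E_Q\log f_y(\mathbf x)$. Its excess cross-entropy and excess 0-1 risk over the Bayes classifier are

$$\mathrm{Ex}_Q(\mathbf f)=\mathbb E\,\mathrm{KL}(\eta\|\mathbf f),\qquad \mathrm{Ex}^{0/1}_Q(\mathbf f)=\mathbb E\big[\max_y\eta_y-\eta_{\hat y}\big].$$

In sums, terms with zero weight and terms of the form $0/0$ are omitted.

## 4 An Error Theory for Distributing Rules

Our main result converts the quality of the base classifiers into the best possible guarantee for their ensemble.

**Theorem 4.1.** *Let $\mathbf w$ be a distributing rule, with base regret $\mathcal E_Q$ and price as in Definition 4.2, and with $\kappa,\psi$ as in Definition 4.3.*

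1. *If $\kappa>0$, the rank combiner $\mathbf c^\star$ of Section 5 satisfies, for all $Q$ and all base classifiers,*
$$\mathrm{Ex}_Q(\mathbf c^\star(\mathbf H))\le\frac{\mathcal E_Q(\mathbf H)}{\kappa},\qquad \psi\Big(\mathrm{Ex}^{0/1}_Q(\mathbf c^\star(\mathbf H))\Big)\le\mathcal E_Q(\mathbf H).$$
2. *Neither bound can be improved by any combiner $\mathbf c$. Its price is at least $1/\kappa$, and is infinite if $\kappa=0$. For every $\theta\in(0,1]$ and $\epsilon>0$, there are $Q$ and $\mathbf H$ with $\mathrm{Ex}^{0/1}_Q(\mathbf c(\mathbf H))\ge\theta$ and $\mathcal E_Q(\mathbf H)\le\psi(\theta)+\epsilon$.*

Each base classifier is judged only on the data it receives.

**Definition 4.2 (Base Regret and Price).** Let $\pi_i$ be the probability that an example is sent to classifier $i$, and let $Q_i$ be the law of those examples. The *base regret* is

$$\mathcal E_Q(\mathbf H)=\sum_i\pi_i\,\mathrm{Ex}_{Q_i}(\mathbf h^i).$$

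The ensemble is *settled* if $\mathcal E_Q(\mathbf H)=0$. The *price* of a combiner $\mathbf c$ is the infimum of the finite constants $K$ such that $\mathrm{Ex}_Q(\mathbf c(\mathbf H))\le K\mathcal E_Q(\mathbf H)$ for all $Q$ and $\mathbf H$.

The hardest case is a pair of classes that rank the base classifiers in opposite orders.

**Definition 4.3 (Overlap).** For $t\in(0,1)$ and $\theta\in[0,1]$, set

$$A(t)=\sum_{r=1}^N\frac{w_rw_{N+1-r}}{tw_r+(1-t)w_{N+1-r}},\qquad \psi(\theta)=\int_{1/2}^{(1+\theta)/2}\Big(\frac{1+\theta}2-t\Big)\frac{A(t)}{t(1-t)}\,dt .$$

The *overlap* of the rule is $\kappa=A(1/2)$.

The function $A$ is convex and symmetric about $1/2$, and it is at most one because harmonic means are at most arithmetic means. Hence $\kappa\le A\le1$. It follows that $\psi$ is convex, $\psi(\theta)\ge\kappa\theta^2/2$, and $\psi(\theta)/\theta^2\to\kappa/2$ as $\theta\to0$.

The theorem allows $Q$ to be generated by attacking the ensemble itself. For a natural distribution $\mathcal D$ and closed norm balls $\mathcal B(\mathbf x)$, let $R_{adv}(\mathbf f)=\mathbb E_{\mathcal D}\sup_{\mathbf z\in\mathcal B(\mathbf x)}[-\log f_y(\mathbf z)]$.

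**Corollary 4.4.** *Let $\kappa>0$ and $\mathbf f=\mathbf c^\star(\mathbf H)$. Let $Q$ be the law of attacked examples $(\tilde{\mathbf x},y)$ with $\tilde{\mathbf x}\in\mathcal B(\mathbf x)$, and suppose $R_Q(\mathbf f)\ge R_{adv}(\mathbf f)-\delta$. Then*

$$R_{adv}(\mathbf f)\le\inf_{\mathbf g}R_{adv}(\mathbf g)+\mathcal E_Q(\mathbf H)/\kappa+\delta,$$

*where the infimum is over all Borel classifiers. No combiner satisfies this with a constant smaller than $1/\kappa$.*

All proofs and a toy example are in the appendix.

**Discussion.** No assumption is made on the architecture or on how $\mathbf H$ was trained. Theorem 4.1 also holds with $\mathcal E_Q$ replaced by the usual optimality gap $L_Q(\mathbf H)-\inf L_Q$ (Appendix A.3). The base regret gives the stronger upper bound, since it can vanish at local minimizers far from the global optimum. By Corollary 4.4, *every* ensemble that is settled against an optimal attack on its rank combination has optimal adversarial cross-entropy.

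## 5 The Rank Combiner

### 5.1 Undoing the Distribution

Fix an input and call $\mathbf m=\mathbf W\eta$ the vector of *loads*. By Bayes' rule, the posterior under $Q_i$ is $\eta_yW_{iy}/m_i$. A settled ensemble therefore satisfies

$$h^i_y=\eta_yW_{iy}/m_i \tag{2}$$

whenever $m_i>0$. In general, $\mathcal E_Q(\mathbf H)=\mathbb E\,E_{\mathbf H(\mathbf x)}(\eta(\mathbf x))$, where

$$E_{\mathbf H}(\mu)=\sum_{i,y}\mu_yW_{iy}\log\frac{\mu_yW_{iy}}{(\mathbf W\mu)_i\,h^i_y}\ \ge0 .$$

Since $\mathbf W$ is determined by $\mathbf H$, this function is known at test time. The *rank combiner* returns the posterior under which the base classifiers would have the least regret:

$$\mathbf c^\star(\mathbf H)=\arg\min_{\mu\in\Delta}E_{\mathbf H}(\mu).$$

For $\kappa>0$ the minimizer is unique (Lemma A.2).

### 5.2 Implementation

Start from the uniform vector $\nu^0$ and set $\nu^{n+1}=T\nu^n$, where

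$$(T\nu)_y\ \propto\ \exp\sum_iW_{iy}\log\big((\mathbf W\nu)_i\,h^i_y\big).$$

Each step takes $O(NC)$ operations and uses no learned parameters.

**Proposition 5.1.** *If $\kappa>0$, then $\mathrm{KL}(\mathbf c^\star(\mathbf H)\|\nu^n)\le(1-\kappa)^n\log C$. The classifier that outputs $\nu^n$ has excess cross-entropy at most $\mathcal E_Q(\mathbf H)/\kappa+(1-\kappa)^n\log C$.*

## 6 Comparison with Existing Combiners

### 6.1 Prices of Power Means

The power mean combiner of order $\alpha\in[-\infty,\infty]$ scores class $y$ by the power mean $M_\alpha(h^1_y,\dots,h^N_y)$. Orders $1$, $\infty$ and $0$ give the average combiner, the max combiner and logit averaging.

**Theorem 6.1.** *Logit averaging has price exactly $1/(Nw_N)$. If $w_1>w_N>0$, every other power mean has infinite price.*

Each term of $\kappa$ lies between $\min(w_r,w_{N+1-r})$ and twice that value. For the soft rule (1), the optimal price is thus $\Theta(2^{N/2})$, while logit averaging pays $(2^N-1)/N$. The top-$k$ rule, which is uniform on the first $k$ ranks, has $\kappa=\max(2k-N,0)/k$. It admits a combiner of finite price exactly when $k>N/2$.

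Table 1 evaluates the formulas at the ensemble size used in [1]. Its last row gives the best classifier about the same share as the soft rule does, at a much lower price.

*Table 1: Prices for $N=8$ and any number of classes.*

| Distributing rule | Rank combiner (optimal) | Logit averaging |
|---|---|---|
| Uniformly random | $1$ | $1$ |
| Soft, Eq. (1) | $\approx5.39$ | $31.875$ |
| Hard, or top-$k$ with $k\le4$ | $\infty$ for every combiner | $\infty$ |
| Top-5 | $2.5$ | $\infty$ |
| $(\frac12,\frac1{14},\dots,\frac1{14})$ | $28/19$ | $1.75$ |

### 6.2 Misclassification by the Average and Max Combiners

An infinite price might reflect only poor calibration. The next result shows that the predicted class is affected too. The loss separates over inputs, so we let $Q$ have a single input with posterior $\eta\in\Delta^\circ$.

**Theorem 6.2.** *Under the soft rule (1), the following hold for each of the average and max combiners.*

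1. *If $N=2$, it predicts a Bayes class at every global minimizer of $L_Q$. If $N\ge3$ and $C=2\cdot N!+2$, there is an $\eta$ for which it misses the unique Bayes class at every global minimizer.*
2. *Let $N\ge6$, $C=3$ and $\beta=N2^{-\lfloor N/2\rfloor}$. There is an $\eta$ with unique Bayes class $1$ and $\eta_1>1-\beta$, and a settled strict local minimizer of $L_Q$ at which it does not predict class $1$.*
3. *For any $N$ and $C$, if $\eta_1\ge1-2^{-N/2-3}$, it predicts class $1$ for every settled ensemble.*

By parts 2 and 3, the least label ambiguity that can defeat these combiners is $2^{-N/2+O(\log N)}$. In all the failing examples, the rank combiner and logit averaging return $\eta$ exactly.

## 7 Conclusion, Limitation and Future Work

We have determined the optimal conversion of base classifier regret into ensemble risk for every rank-based distributing rule. One combiner attains it for both the cross-entropy and the 0-1 loss.

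Our results concern population risks, and we report no experiments. They do not say how much specialization lowers the base regret of a finite network. Theorem 6.2 concerns the distributed loss alone, with shares weighted by size, and omits the other terms of the iGAT objective. It shows that failures exist, without estimating how often training reaches them, and its first part uses a very large number of classes. Finally, the rank combiner may be discontinuous where ranks tie, so making $\delta$ small in Corollary 4.4 calls for adaptive attacks. Evaluating trained iGAT models under such attacks is the natural next step.

# Appendix

## A Proof of Theoretical Results

We first bound how much of the divergence between two posteriors remains visible within the shares. We then show that the base regret dominates this visible part when the second posterior is $\mathbf c^\star(\mathbf H)$. Two oppositely ranked classes give the matching lower bound.

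We use the rearrangement inequality in the following form. If $\phi$ is continuous on $[0,\infty)^2$ and $\partial_1\partial_2\phi\ge0$ in the interior, then $\sum_i\phi(u_i,v_i)$ is minimized over reorderings when $\mathbf u$ and $\mathbf v$ are oppositely ordered.

### A.1 Two Lemmas and Their Proofs

Let the columns of $\mathbf W$ be permutations of $\mathbf w$. For $\mu\in\Delta$ and $\nu\in\Delta^\circ$, define

$$D(\mu,\nu)=\mathrm{KL}(\mu\|\nu)-\mathrm{KL}(\mathbf W\mu\|\mathbf W\nu).$$

**Lemma A.1.** *(a) $D(\mu,\nu)\ge\kappa\,\mathrm{KL}(\mu\|\nu)$. (b) If $\nu_b\ge\nu_a$ and $\mu_a-\mu_b=\theta>0$, then $D(\mu,\nu)\ge\psi(\theta)$.*

*Proof.* First take two classes with columns $\mathbf u,\mathbf v$. Write $d(p,q)$ for the value of $D$ at $\mu=(p,1-p)$ and $\nu=(q,1-q)$. Set $m_i=tu_i+(1-t)v_i$ and $A_{\mathbf u,\mathbf v}(t)=\sum_iu_iv_i/m_i$. The identity

$$u_iv_i+t(1-t)(u_i-v_i)^2=m_i\big((1-t)u_i+tv_i\big)$$

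gives

$$\partial_t^2d(t,q)=\frac1{t(1-t)}-\sum_i\frac{(u_i-v_i)^2}{m_i}=\frac{A_{\mathbf u,\mathbf v}(t)}{t(1-t)}.$$

Both $d(\cdot,q)$ and its derivative vanish at $q$, so

$$d(p,q)=\int_q^p(p-t)\frac{A_{\mathbf u,\mathbf v}(t)}{t(1-t)}\,dt. \tag{3}$$

The binary KL divergence is the same integral with $A_{\mathbf u,\mathbf v}$ replaced by $1$. The mixed derivative of $u_iv_i/m_i$ in $(u_i,v_i)$ is $2t(1-t)u_iv_i/m_i^3\ge0$. By rearrangement, $A_{\mathbf u,\mathbf v}\ge A\ge\kappa$. This proves (a) for two classes.

Theorem 1 of [13] states that the supremum of $\mathrm{KL}(\mathbf W\mu\|\mathbf W\nu)/\mathrm{KL}(\mu\|\nu)$, over pairs with $0<\mathrm{KL}(\mu\|\nu)<\infty$, is unchanged if $\mu,\nu$ are restricted to be supported on two common points. The supremum is therefore at most $1-\kappa$, which proves (a).

For (b), let $\mu^i_y\propto\mu_yW_{iy}$ and $\nu^i_y\propto\nu_yW_{iy}$ be probability vectors. The chain rule gives

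$$D(\mu,\nu)=\sum_i(\mathbf W\mu)_i\,\mathrm{KL}(\mu^i\|\nu^i). \tag{4}$$

By the chain rule again, $\mathrm{KL}(\mu^i\|\nu^i)$ is at least $\mu^i_a+\mu^i_b$ times the divergence between the two vectors conditioned on $\{a,b\}$. Thus $D(\mu,\nu)\ge s\,d(p,q)$, where

$$s=\mu_a+\mu_b,\qquad p=\tfrac12(1+\theta/s),\qquad q=\frac{\nu_a}{\nu_a+\nu_b}\le\tfrac12 .$$

Equation (3) and $A_{\mathbf u,\mathbf v}\ge A$ give $d(p,q)\ge\psi(\theta/s)$. Finally, $s\psi(\theta/s)\ge\psi(\theta)$, since $\psi$ is convex and $\psi(0)=0$. ∎

**Lemma A.2.** *If $\kappa>0$, then $E_{\mathbf H}$ has a unique minimizer $\hat\nu$ on $\Delta$. It lies in $\Delta^\circ$, and $E_{\mathbf H}(\mu)=E_{\mathbf H}(\hat\nu)+D(\mu,\hat\nu)$ for all $\mu\in\Delta$.*

*Proof.* Write $\Phi(\mathbf p)=\sum_jp_j\log p_j$. Expanding the logarithm,

$$E_{\mathbf H}(\mu)=\Phi(\mu)+\Phi(\mathbf w)-\Phi(\mathbf W\mu)-\sum_{i,y}\mu_yW_{iy}\log h^i_y. \tag{5}$$

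Hence $E_{\mathbf H}-D(\cdot,\nu)$ is affine for each $\nu\in\Delta^\circ$. By Lemma A.1(a), the continuous function $E_{\mathbf H}-\kappa\Phi$ has a supporting affine function at every such $\nu$, so it is convex. The function $\Phi$ is strictly convex, and has slope $-\infty$ from any boundary point towards the interior. The minimizer of $E_{\mathbf H}$ is therefore unique and interior.

Both $E_{\mathbf H}$ and $D(\cdot,\hat\nu)$ have zero derivative along $\Delta$ at $\hat\nu$. Their difference is affine, so it is constant. ∎

### A.2 Proofs of Theorem 4.1, Corollary 4.4 and Proposition 5.1

**Upper Bounds.** At each input, Lemma A.2 and $E_{\mathbf H}\ge0$ give $E_{\mathbf H}(\eta)\ge D(\eta,\hat\nu)$. By Lemma A.1, this is at least $\kappa\,\mathrm{KL}(\eta\|\hat\nu)$. Taking $a$ to be a Bayes class and $b=\hat y$, it is also at least $\psi(\max_y\eta_y-\eta_{\hat y})$. Take expectations, using Jensen's inequality for the second bound.

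**Lower Bounds.** Let $\mathbf u=\mathbf w$ and let $\mathbf v$ be its reversal. Set $q_i=u_i/(u_i+v_i)$, with $q_i=1/2$ if both entries vanish. This sequence is nonincreasing. For small $\gamma>0$, define

$$s_i=(1-\gamma)q_i+\frac{\gamma}{i+1},\qquad \mathbf h^i=(1-\gamma)(s_i,1-s_i,0,\dots,0)+\frac\gamma C\mathbf 1 .$$

The $s_i$ strictly decrease, so the first two columns of $\mathbf W$ are $\mathbf u$ and $\mathbf v$. Consider a single input with one of the posteriors $\eta^\pm=(\frac{1\pm\theta}2,\frac{1\mp\theta}2,0,\dots,0)$. By (3), (4) and the symmetry of $A$,

$$\lim_{\gamma\to0}E_{\mathbf H}(\eta^\pm)=d\Big(\frac{1\pm\theta}2,\frac12\Big)=\psi(\theta).$$

The combiner sees the same $\mathbf H$ in both cases. Its excess 0-1 risk is at least $\theta$ in one of them, which proves the 0-1 claim.

Moreover, $\|\eta^+-\eta^-\|_1=2\theta$. By Pinsker's inequality, the excess cross-entropy is at least $\theta^2/2$ in one of the two cases. A finite price $K$ thus satisfies $K\psi(\theta)\ge\theta^2/2$. Letting $\theta\to0$ gives $K\kappa\ge1$. This proves Theorem 4.1. ∎

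**Adversarial Risk.** Every $\mathbf g$ has $R_Q(\mathbf g)\le R_{adv}(\mathbf g)$. Hence

$$R_{adv}(\mathbf f)-\delta\le R_Q(\mathbf f)\le\inf_{\mathbf g}R_Q(\mathbf g)+\mathcal E_Q/\kappa\le\inf_{\mathbf g}R_{adv}(\mathbf g)+\mathcal E_Q/\kappa .$$

For sharpness, use the examples above with $\mathcal D=Q$ and constant base classifiers. Then $\delta=0$, and the two infima coincide. This proves Corollary 4.4. ∎

**Iteration.** By (5) and the definition of $T$,

$$E_{\mathbf H}(\mu)=\mathrm{KL}(\mu\|T\nu)-\mathrm{KL}(\mathbf W\mu\|\mathbf W\nu)+z(\nu),$$

where $z(\nu)$ does not depend on $\mu$. Setting $\mu=T\nu$ shows that $z(\nu)\ge E_{\mathbf H}(T\nu)\ge E_{\mathbf H}(\hat\nu)$. Lemma A.1(a) then gives

$$\mathrm{KL}(\mu\|T\nu)\le E_{\mathbf H}(\mu)-E_{\mathbf H}(\hat\nu)+(1-\kappa)\,\mathrm{KL}(\mu\|\nu).$$

Iterate this from $\mathrm{KL}(\mu\|\nu^0)\le\log C$, once with $\mu=\hat\nu$ and once with $\mu=\eta$. This proves Proposition 5.1. It also shows that $\mathbf c^\star$ is Borel, as a pointwise limit of Borel maps. ∎

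### A.3 Minimizers of the Distributed Loss

The induced assignment puts the largest weights on the smallest losses. At a single input we therefore have

$$L_Q(\mathbf H)=\min_{\mathbf W}L_{\mathbf W}(\mathbf H),\qquad L_{\mathbf W}(\mathbf H)=-\sum_{i,y}\eta_yW_{iy}\log h^i_y,$$

where $\mathbf W$ ranges over all matrices whose columns are permutations of $\mathbf w$. By Gibbs' inequality,

$$\inf_{\mathbf H}L_{\mathbf W}(\mathbf H)=\Phi(\mathbf W\eta)-\Phi(\eta)-\Phi(\mathbf w).$$

For the induced assignment, $E_{\mathbf H}(\eta)=L_Q(\mathbf H)-\inf L_{\mathbf W}$. Integrating over inputs gives $\mathcal E_Q(\mathbf H)\le L_Q(\mathbf H)-\inf L_Q$. Equality holds in the lower bound examples of Appendix A.2, because opposite orders minimize $\Phi(\mathbf W\eta^\pm)$ by rearrangement. This proves the claim about the optimality gap in Section 4.

When $\eta$ and $\mathbf w$ are positive, (2) is the unique minimizer of $L_{\mathbf W}$. Two facts follow.

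- **(F1)** The global minimizers of $L_Q$ are the matrices (2) for which $\mathbf W$ minimizes $\Phi(\mathbf W\eta)$. We call such $\mathbf W$ *optimal*.
- **(F2)** If the matrix (2) induces $\mathbf W$ without ties, it is settled. It is also a strict local minimizer, since $L_Q=L_{\mathbf W}$ near it.

### A.4 Proof of Theorem 6.1

**Logit Averaging.** Suppose $w_N>0$, and let $\mathbf g$ be the combined output. By continuity we may assume $\eta\in\Delta^\circ$. Set

$$t_{iy}=\log\frac{m_ih^i_y}{\eta_yW_{iy}},\qquad \bar t_y=\frac1N\sum_it_{iy},\qquad \varphi(t)=e^t-1-t\ge0 .$$

Since $\sum_{i,y}\eta_yW_{iy}e^{t_{iy}}=1$, convexity gives

$$E_{\mathbf H}(\eta)=\sum_{i,y}\eta_yW_{iy}\varphi(t_{iy})\ge Nw_N\sum_y\eta_y\varphi(\bar t_y).$$

The product $\prod_iW_{iy}$ does not depend on $y$. Hence $e^{\bar t_y}=\lambda g_y/\eta_y$ for some $\lambda>0$, and

$$\sum_y\eta_y\varphi(\bar t_y)=\lambda-1-\log\lambda+\mathrm{KL}(\eta\|\mathbf g)\ge\mathrm{KL}(\eta\|\mathbf g).$$

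For the lower bound, which also covers $w_N=0$, take $\eta=(1,0,\dots,0)$. Let $\mathbf h^1,\dots,\mathbf h^{N-1}$ be uniform and let $\mathbf h^N\propto(s,1,\dots,1)$. As $s\to0$, the base regret is $w_N\log(1/s)+O(1)$, while $\mathrm{KL}(\eta\|\mathbf g)=\frac1N\log(1/s)+O(1)$.

**Other Orders.** Give class $2$ the reversed column $\mathbf v$, give all other classes the column $\mathbf u=\mathbf w$, and define $\mathbf H$ by (2) for some $\eta\in\Delta^\circ$. The odds $h^i_2/(1-h^i_2)$ are proportional to $v_i/u_i$. This ratio is nondecreasing in $i$, and ties only where both $\mathbf u$ and $\mathbf v$ tie. For $y\ne2$, the output $h^i_y$ is a fixed multiple of $1-h^i_2$. So $\mathbf H$ induces the chosen assignment and is settled.

A finite price forces $\mathbf c(\mathbf H)=\eta$. This implies $M_\alpha(\mathbf v/\mathbf m)=M_\alpha(\mathbf u/\mathbf m)$, with entrywise division. As $\eta_2\to0$ we have $\mathbf m\to\mathbf u$, so $M_\alpha(\mathbf v/\mathbf u)=1=M_0(\mathbf v/\mathbf u)$. Power means of a nonconstant vector strictly increase with the order, so $\alpha=0$. ∎

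### A.5 Proof of Theorem 6.2

**Two Base Classifiers.** By (F1), an optimal assignment minimizes $|m_1-m_2|$. Let $\eta_a>\eta_b$. If the two classes have the same column, then $h^i_a>h^i_b$ for both $i$.

Otherwise, label the classifiers so that $a$ has column $(w_1,w_2)$ and $b$ has column $(w_2,w_1)$. Let $\rho_i$ be the load from the remaining classes. Exchanging the two columns cannot reduce $|m_1-m_2|$, so $\rho_1\le\rho_2$. Hence

$$\frac{h^1_a}{1-h^1_a}=\frac{\eta_aw_1}{\eta_bw_2+\rho_1}>\frac{\eta_bw_1}{\eta_aw_2+\rho_2}=\frac{h^2_b}{1-h^2_b}.$$

If $m_1\ge m_2$, then also $h^2_a>h^1_b$. If $m_1<m_2$, both the sum and the maximum of $(w_1/m_1,w_2/m_2)$ exceed those of $(w_2/m_1,w_1/m_2)$. In every case, both combiners score $a$ above $b$.

**Three or More Base Classifiers.** We construct a posterior with essentially two optimal assignments, and then perturb it.

*Step 1: a balanced posterior.* Take two classes $a,b$ with columns

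$$\mathbf u=\mathbf w,\qquad \mathbf v=(w_3,w_1,w_2,w_4,\dots,w_N).$$

For each permutation $\mathbf z$ of $\mathbf w$, add two further classes with column $\mathbf z$. Call this assignment $\mathbf W^0$, and let $\mathbf W^1$ be obtained by exchanging columns $a$ and $b$. A bar denotes subtraction of $1/N$ from every entry. Define

$$S=\{\eta\in\mathbb R^C:\ \eta_a=\eta_b,\ \bar{\mathbf W}^0\eta=0\}.$$

Give weight $1$ to each of $a,b$, weight $1/4$ to each of the four other classes with column $\mathbf u$ or $\mathbf v$, and weight $3/4$ to every remaining class. Every permutation has total weight $3/2$, so this vector lies in $S$. Choose a nearby point of $S$ outside all the proper subspaces of the form $S\cap\ker\bar{\mathbf W}$, of which there are finitely many. Normalize it to $\eta^0\in\Delta^\circ$. Classes $a,b$ are strictly more likely than all others.

*Step 2: its optimal assignments.* The uniform load is the unique minimizer of $\Phi$, and $\mathbf W^0$ achieves it. Any optimal $\mathbf W$ thus has $\bar{\mathbf W}\eta^0=0$. By the choice of $\eta^0$, the matrix $\bar{\mathbf W}$ vanishes on all of $S$. Therefore

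$$\bar{\mathbf W}=\mathbf M\bar{\mathbf W}^0+\mathbf p(\mathbf e_a-\mathbf e_b)^T$$

for some matrix $\mathbf M$ and vector $\mathbf p$.

Let $\xi$ be a row of $\mathbf M$. For every permutation $\mathbf z$, the value $\langle\xi,\bar{\mathbf z}\rangle$ is an entry of $\bar{\mathbf W}$, so it belongs to the $N$-element set $\Omega=\{w_r-1/N\}$. Start with $\mathbf z$ ordered like $\xi$, and reverse it by swapping consecutive values, so that each pair of coordinates is swapped once. The inner product never increases, and it strictly decreases for each pair with $\xi_i\ne\xi_j$. There are thus at most $N-1$ such pairs.

It follows that $N-1$ coordinates of $\xi$ are equal, since otherwise each coordinate would differ from at least two others, giving at least $N$ pairs. So $\langle\xi,\bar{\mathbf z}\rangle=\lambda\bar z_j$ for some fixed $j$ and $\lambda$, with $\lambda\Omega\subseteq\Omega$.

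We have $0\notin\Omega$, since $N2^{N-r}=2^N-1$ would force $r=N$ by parity and then $N=2^N-1$. Hence $\lambda\Omega=\Omega$ and $\lambda=\pm1$. The set $\Omega$ is not symmetric, because $w_1-w_2\ne w_{N-1}-w_N$. So $\lambda=1$. Distinct rows have distinct indices $j$, since the entries of each column of $\mathbf W$ are distinct.

After relabeling the classifiers, $\mathbf W$ therefore agrees with $\mathbf W^0$ outside columns $a,b$, and these two columns sum to $\mathbf u+\mathbf v$. A sum of two powers of two determines its summands. The first three rows of these columns are thus $\{w_1,w_3\}$, $\{w_2,w_1\}$ and $\{w_3,w_2\}$, and row $i>3$ contains $w_i$ twice. As each column is a permutation, $\mathbf W$ is $\mathbf W^0$ or $\mathbf W^1$. By finiteness and continuity, no other assignment is optimal near $\eta^0$, up to relabeling.

*Step 3: perturbation.* Moving mass among classes other than $a,b$ moves the load $\mathbf m$ in any direction of zero sum. Writing $s_i=1/m_i$, we can therefore arrange, arbitrarily close to $\eta^0$, that

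$$s_2>s_3,\qquad (s_2^2s_3)^{1/3}<s_1<\tfrac13(2s_2+s_3).$$

Now transfer a small mass $\tau>0$ from $b$ to $a$, making $a$ the unique Bayes class. The loads of $\mathbf W^0$ and $\mathbf W^1$ become $\mathbf m\pm\tau(\mathbf u-\mathbf v)$, where $\mathbf u-\mathbf v=w_3(3,-2,-1,0,\dots,0)$. Hence

$$\Phi(\mathbf W^0\eta)-\Phi(\mathbf W^1\eta)=2\tau w_3\log\frac{s_2^2s_3}{s_1^3}+o(\tau)<0 .$$

Every global minimizer thus comes from $\mathbf W^0$, up to relabeling. At $\tau=0$, the outputs (2) for $\mathbf W^0$ satisfy

$$\sum_i(h^i_a-h^i_b)=\eta_aw_3(3s_1-2s_2-s_3)<0,\qquad \max_ih^i_a=\eta_aw_1s_1<\eta_bw_1s_2=\max_ih^i_b .$$

The formulas for the maxima hold because the loads are nearly equal. Both inequalities persist for small $\tau>0$. This proves part 1.

**Local Failure of the Max Combiner.** For $N\ge6$ we have $\beta<1$. Set $\epsilon=\beta/2$ and $\eta\propto(1,\epsilon,\epsilon)$, so that $\eta_1=1/(1+\beta)>1-\beta$. Give classes $1,3$ the column $\mathbf w$, give class $2$ its reversal, and define $\mathbf H$ by (2). As in Appendix A.4, $\mathbf H$ induces this assignment, here without ties, so (F2) applies.

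Every classifier gives class $1$ odds below $1/\epsilon$. Classifier $N$ gives class $2$ odds $2^{N-1}\epsilon/(1+\epsilon)$. This exceeds $1/\epsilon$, because $2^{N-1}\epsilon^2\ge N^2/8>1+\epsilon$.

**Local Failure of the Average Combiner.** Set $k=\lfloor N/2\rfloor-1$ and $\eta\propto(1,\beta,\gamma)$. For small $\gamma>0$ we have $\eta_1>1-\beta$. Prescribe the following ranks.

- Class $1$ gives classifier $i$ rank $i$.
- Class $2$ gives it rank $N+1-i$ if $i\le k$, and rank $i-k$ if $i>k$.
- Class $3$ ranks the classifiers by increasing load, computed at $\gamma=0$.

Define $\mathbf H$ by (2). At $\gamma=0$, the ratios $W_{i3}/m_i$ strictly follow the prescribed order, so the outputs $h^i_3$ do so for small $\gamma>0$. Next,

$$\frac{h^i_2}{h^i_1}=\begin{cases}\beta\,2^{2i-N-1}<N/2,& i\le k,\\ \beta\,2^k=N/2,& i>k.\end{cases}$$

At $\gamma=0$, classes $1$ and $2$ therefore follow their prescribed orders strictly, except for ties within the block $i>k$. In this block the load decreases with $i$, so $W_{i3}$ increases. For $\gamma>0$, the ratio $h^i_3/h^i_1$ then increases with $i$, and both $h^i_1$ and $h^i_2$ strictly decrease, as prescribed. Thus (F2) applies for small $\gamma>0$.

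Finally, at $\gamma=0$,

$$\sum_i(h^i_2-h^i_1)>(N-k)\frac{N-2}{N+2}-k\ge0,$$

since $k\le N/2-1$. The sum remains positive for small $\gamma$. This proves part 2.

**Small Ambiguity.** Let $\rho=(1-\eta_1)/\eta_1\le2^{-N/2-2}$ and let $\mathbf H$ be settled. The top classifier for class $1$ gives it odds at least $1/\rho$. Every classifier gives each other class odds at most $\rho w_1/w_N=2^{N-1}\rho<1/\rho$. So the max combiner predicts class $1$.

Now let $I$ contain the top $j=\lfloor N/2\rfloor+1$ classifiers for class $1$. Since $w_j>2^{-N/2-1}$,

$$\sum_{i\in I}(1-h^i_1)\le\sum_{i\in I}\frac{m_i-\eta_1W_{i1}}{\eta_1w_j}\le\frac{\rho}{w_j}<\frac12 .$$

Hence $\sum_ih^i_1>j-\frac12\ge N/2$, and the average combiner predicts class $1$. This proves part 3. ∎

## B A Toy Example

Take $N=2$, the soft rule $\mathbf w=(2/3,1/3)$, and $\eta=(16,15,14)/45$. The outputs

$$\mathbf h^1=\frac{(32,15,28)}{75},\qquad \mathbf h^2=\frac{(16,30,14)}{60}$$

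rank $\mathbf h^1$ first on classes $1,3$ and $\mathbf h^2$ first on class $2$. They satisfy (2), so each classifier is Bayes optimal on its share, and together they form a strict local minimizer.

Their average is $(104,105,91)/300$, and their largest entry is $h^2_2=1/2$. Both the average and max combiners thus predict class $2$, although the Bayes class is $1$. Since $E_{\mathbf H}(\eta)=0$, the rank combiner returns $\eta$ exactly.
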